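# A SHORT CONVERGENCE PROOF FOR GRADIENT SAMPLING WITHOUT DIFFERENTIABILITY TEST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helou, Santos and Simões removed the differentiability test from gradient sampling by perturbing the search direction, and they allowed a nonmonotone line search. Their main theorem states that, with probability one, either the function values tend to $-\infty$ or every cluster point is stationary. This note gives a short proof of that theorem. The method is theirs: it uses at least $n+1$ samples per iteration, metrics that are uniformly bounded, uniformly positive definite and fixed before sampling, and a summable relaxation of the Armijo rule. The objective only has to be locally Lipschitz. A counting argument from sample compression replaces the usual local analysis around a limit point, so continuity of the gradient is never used.

**Key words.** nonsmooth optimization, nonconvex optimization, gradient sampling, nonmonotone line search, sample compression

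**AMS subject classifications.** 65K10, 90C26

## 1. Introduction.

A locally Lipschitz function $f:\mathbb{R}^n\to\mathbb{R}$ has a gradient almost everywhere, but a single gradient says little about $f$ near a kink. The gradient sampling (GS) method of Burke, Lewis and Overton [4] therefore collects gradients at random points near the iterate, and moves against the shortest vector in their convex hull. Kiwiel [12] strengthened the convergence theory, and Curtis and Que [8] introduced variable metrics. Helou, Santos and Simões [10] (see also [11]) showed that a random perturbation of the direction makes it unnecessary to test differentiability at the iterates. Their convergence result is [10, Theorem 3.1], and its nonmonotone version is [10, Theorem 3.2].

The shortest earlier proof that we know for methods of this type is Kiwiel's. Its scheme is followed in [10] and in later work such as [2, 7]. Assuming that the sampling radius stalls, one shows that the iterates converge to some $\overline{x}$. Continuity of $\nabla f$ then gives an open set of samples that nearly attain the least norm in an enlarged subdifferential at $\overline{x}$. Two cases follow, according to whether that set contains the origin. One of them needs a lemma on nearly least-norm vectors and a nonsmooth mean value theorem.

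This scheme has further costs. It needs $f$ to be continuously differentiable on an open set of full measure, as was pointed out in [3]; a relaxation to functions that are lower-$C^2$ on such a set is given in [2]. Since $\overline{x}$ is random, a complete argument also passes through a countable cover of the possible limits [2]. Finally, the good samples depend on the metric, which changes at each iteration.

The purpose of this note is to do without that whole construction. Call a point of the sampling ball a *violator* if adding its gradient to the sample would change the search direction. We use two facts.

1. Violators fill only a small fraction of the ball, with a probability bounded below independently of the function, the iterate and the metric.
2. If they fill a small fraction and the perturbation is small, then the line search accepts a long step.

Each fact has a short, direct proof that concerns a single iteration.

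The proof of the first fact is the sample compression argument of Littlestone and Warmuth [14], which is also familiar in scenario optimization [5, 15]. The second is proved by averaging $f$ over small balls. Averages entered GS in [13], and the link between failed descent and the mean of nearby gradients underlies the different algorithms of [9, 17]. The end of our proof uses Kiwiel's bound on the path length [12], in the form of a trapping argument like those in [1]. What we contribute is the use of compression in the analysis of GS, which we have not seen elsewhere, and the shorter proof that results.

Section 2 states the method and the standard facts that we use. Section 3 contains the proof, and Section 4 concludes. Our notation is as follows:

- $\operatorname{co}\mathcal{X}$ denotes the convex hull of $\mathcal{X}$;
- $\mathcal{B}(x,r)$ denotes the closed ball for the Euclidean norm $\|\cdot\|$;
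- $\|x\|_H:=\sqrt{x^THx}$ for a symmetric positive definite matrix $H$;
- $\mathcal{P}$ and $\mathcal{E}$ denote probability and expectation.

## 2. Basic Concepts.

Throughout, $f:\mathbb{R}^n\to\mathbb{R}$ is locally Lipschitz, and $\mathcal{D}$ is any Borel set of full measure on which $f$ is differentiable. Such a set exists by Rademacher's theorem.

**Definition 2.1 (Subdifferential, stationary point)** *The Clarke subdifferential of $f$ at $x$ is the compact convex set*
$$\overline{\partial}f(x):=\operatorname{co}\Big\{\lim_{j\to\infty}\nabla f(y_j)\ \Big|\ y_j\to x,\ y_j\in\mathcal{D}\Big\}.$$
*The point $x$ is stationary if $0\in\overline{\partial}f(x)$.*

This set does not depend on the choice of $\mathcal{D}$ [6, Theorem 2.5.1].

The algorithm below is the model algorithm of [10] with the differentiability test removed. Taking $\Delta_k=0$ gives Step 4a of that paper, and taking $\Delta_k>0$ gives its Step 4b.

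> **Algorithm 2.1.**
>
> **Step 0.** Take $x_0\in\mathcal{D}$, an integer $m\ge n+1$, numbers $\epsilon_0,\nu_0,\vartheta>0$ and $\theta_\epsilon,\theta_\nu,\gamma,\beta,c\in(0,1)$. Put $k=0$.
>
> **Step 1.** Draw $x_{k1},\dots,x_{km}$ independently and uniformly from $\mathcal{B}(x_k,\epsilon_k)$. Stop if one of them is outside $\mathcal{D}$.
>
> **Step 2.** Let $u_k$ minimize $\|\cdot\|_{H_k^{-1}}$ over $\operatorname{co}\{\nabla f(x_k),\nabla f(x_{k1}),\dots,\nabla f(x_{km})\}$. Put $g_k=H_k^{-1}u_k$ and $q_k=g_k^TH_kg_k$.
>
> **Step 3.** If $\min\{\|g_k\|,\sqrt{q_k}\}<\nu_k$, call the iteration a *reduction*: put $\epsilon_{k+1}=\theta_\epsilon\epsilon_k$, $\nu_{k+1}=\theta_\nu\nu_k$, $x_{k+1}=x_k$, and go to Step 5. Otherwise put $\epsilon_{k+1}=\epsilon_k$ and $\nu_{k+1}=\nu_k$.
>
> **Step 4.** Choose $\alpha_k\in\{1,\vartheta/\|g_k\|\}$. Draw $\xi_k$ uniformly from $\mathcal{B}(0,r_k)$, where $r_k=c\,\nabla f(x_k)^Tg_k/\|\nabla f(x_k)\|$, and put $d_k=-\alpha_k(g_k+\xi_k)$. Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ such that
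> $$f(x_k+td_k)\le f(x_k)-\beta\alpha_ktq_k+\Delta_k,\tag{2.1}$$
> or $t_k=0$ if there is none. Put $x_{k+1}=x_k+t_kd_k$.
>
> **Step 5.** Increase $k$ by one and return to Step 1.

**Assumption 2.1** *Each $H_k$ is symmetric, has its eigenvalues in a fixed interval $[\underline{\varsigma},\overline{\varsigma}]\subset(0,\infty)$, and is chosen before the samples of iteration $k$ are drawn. The numbers $\Delta_k$ are nonnegative and summable.*

These are the conditions of [10], where $H_k$ is called "predefined". The choices of $H_k$, $\alpha_k$ and $\Delta_k$ may depend measurably on the history of the run. We write $\mathcal{F}_k$ for the history just before Step 1 of iteration $k$, so that $\mathcal{F}_k$ determines $x_k,\epsilon_k,\nu_k$ and $H_k$.

The optimality condition for the projection in Step 2 is
$$v^Tg_k\ge q_k\quad\text{for every $v$ in the convex hull of Step 2.}\tag{2.2}$$

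The provision $t_k=0$ changes no run in which the line searches terminate. It is never used if $\Delta_k>0$, by continuity of $f$. Nor is it used if $\beta+c<1$, since (2.2) gives $\nabla f(x_k)^Td_k\le-(1-c)\alpha_kq_k$. We include it in order to cover all values of the parameters.

Besides elementary calculus and probability, the proof uses two textbook results.

- *Carathéodory's theorem.* Each point in the convex hull of a subset of $\mathbb{R}^n$ is a convex combination of at most $n+1$ of its points.
- *Lévy's extension of the Borel–Cantelli lemma* [16, Theorem 12.15]. Let $A_k\in\mathcal{F}_{k+1}$ for all $k$. With probability one, if $\sum_k\mathcal{P}[A_k\mid\mathcal{F}_k]=\infty$, then infinitely many $A_k$ occur.

## 3. Convergence of the Method.

We first study one iteration and then the whole run. Assumption 2.1 is in force throughout.

### 3.1. A Single Iteration.

We begin by checking, with the argument of [10], that the method is well defined.

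**Lemma 3.1** *With probability one, all iterates and samples belong to $\mathcal{D}$, and $0<r_k\le\|g_k\|$ whenever Step 4 is reached.*

*Proof.* Suppose that $x_k\in\mathcal{D}$. The samples lie in $\mathcal{D}$ almost surely. In Step 4 we have $\nabla f(x_k)^Tg_k\ge q_k>0$ by (2.2), and hence $0<r_k\le\|g_k\|$. The next iterate is either $x_k$ or one of the points $x_k-s(g_k+\xi_k)$, where $s>0$ ranges over a countable set determined before $\xi_k$ is drawn. Each of these points is uniformly distributed in a ball, so almost surely all of them lie in $\mathcal{D}$. The claim follows by induction. □

A point $y\in\mathcal{B}(x_k,\epsilon_k)\cap\mathcal{D}$ is a *violator* if $\nabla f(y)^Tg_k<q_k$. Let $V_k$ be the fraction of the volume of $\mathcal{B}(x_k,\epsilon_k)$ occupied by violators. The next lemma is the compression step.

**Lemma 3.2** *For each $\eta\in(0,1)$ there is $p>0$, depending only on $\eta$ and $m$, such that $\mathcal{P}[V_k\le\eta\mid\mathcal{F}_k]\ge p$ for all $k$.*

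*Proof.* Condition on $\mathcal{F}_k$. Choose $M>m$ so large that $\binom{M}{m}(1-\eta)^{M-m}\le\frac12$, and consider $M$ independent uniform points of $\mathcal{B}(x_k,\epsilon_k)$. Each subset of $m$ of these points, used as the sample in Step 2, has its own violators.

Some subset has no violator among the $M$ points. Indeed, let $u$ be the result of Step 2 applied to all $M$ points. By Carathéodory's theorem and $m\ge n+1$, the vector $u$ lies in the convex hull belonging to some subset of size $m$. It is then also the minimizer for that subset. Inequality (2.2) for the large hull says that none of the $M$ points is a violator.

For a fixed subset, the other $M-m$ points are independent of it, so they all avoid its violators with probability $\mathcal{E}[(1-V_k)^{M-m}]$. The union bound over the subsets gives
$$1\le\binom{M}{m}\mathcal{E}\big[(1-V_k)^{M-m}\big]\le\binom{M}{m}\mathcal{P}[V_k\le\eta]+\frac12 .$$
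Thus we may take $p=\frac12\binom{M}{m}^{-1}$. □

We now show that few violators and a small perturbation force a long step.

**Lemma 3.3** *Given $L,\epsilon,\nu>0$, there are $\sigma>0$ and $\rho\in(0,\frac12]$ with the following property. Suppose that iteration $k$ reaches Step 4 with $\epsilon_k=\epsilon$ and $\nu_k=\nu$, and that $f$ is $L$-Lipschitz on a neighborhood of $\mathcal{B}(x_k,\epsilon)$. If $V_k\le\rho^{n+1}$ and $\|\xi_k\|\le\rho\|g_k\|$, then $\alpha_kt_k\ge\sigma$.*

*Proof.* Define
$$K=\frac{L}{\underline{\varsigma}},\qquad s_0=\min\Big\{1,\frac{\vartheta}{K},\frac{\epsilon}{4K}\Big\},\qquad \sigma=\gamma s_0,$$
$$C=3LK+\frac{2L\epsilon}{\sigma},\qquad \rho=\min\Big\{\frac12,\frac{(1-\beta)\nu^2}{C}\Big\}.$$
We drop the index $k$. By (2.2), $\underline{\varsigma}\|g\|^2\le q\le\nabla f(x)^Tg\le L\|g\|$. Together with Step 3, this gives $\|g\|\le K$ and $\nu^2\le q\le LK$. In particular $\alpha\ge s_0$, so some $t\in\{1,\gamma,\gamma^2,\dots\}$ satisfies $s:=\alpha t\in[\sigma,s_0]$. It suffices to show that this $t$ satisfies (2.1).

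Put $w=g+\xi$, so that $td=-sw$ and $s\|w\|\le\epsilon/2$. For $\tau\in[0,s]$, let
$$\varphi(\tau)=\mathcal{E}[f(y_\tau)],\qquad y_\tau=x-\tau w+z,$$
where $z$ is uniform in $\mathcal{B}(0,\rho\epsilon)$ and is the only variable averaged. Since $f$ is Lipschitz and almost everywhere differentiable, dominated convergence gives $\varphi'(\tau)=-\mathcal{E}[\nabla f(y_\tau)^Tw]$.

The point $y_\tau$ is uniform in a ball of radius $\rho\epsilon$ contained in $\mathcal{B}(x,\epsilon)$. It is therefore a violator with probability at most $V/\rho^n\le\rho$. At a violator, $\nabla f(y_\tau)^Tg\ge-LK\ge q-2LK$. Elsewhere, $\nabla f(y_\tau)^Tg\ge q$. Since also $|\nabla f(y_\tau)^T\xi|\le\rho LK$, we obtain
$$\varphi'(\tau)\le-q+3\rho LK.$$
Finally, $|\varphi(\tau)-f(x-\tau w)|\le L\rho\epsilon$. The ordinary mean value theorem for $\varphi$ yields
$$f(x+td)-f(x)\le s(-q+3\rho LK)+2L\rho\epsilon\le-s(q-C\rho)\le-\beta sq.$$
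As $\Delta_k\ge0$, this implies (2.1). □

### 3.2. The Monotone and Nonmonotone Methods.

Both line searches are covered by one statement.

**Theorem 3.1** *Let $f$ be locally Lipschitz and let Assumption 2.1 hold. With probability one, Algorithm 2.1 does not stop, and either $f(x_k)\to-\infty$, or $\epsilon_k,\nu_k\to0$ and every cluster point of $\{x_k\}$ is stationary for $f$.*

*Proof.* Fix integers $R\ge1$ and $j\ge0$. Put $\epsilon=\theta_\epsilon^j\epsilon_0$ and $\nu=\theta_\nu^j\nu_0$, and let $L>0$ be a Lipschitz constant of $f$ on $\mathcal{B}(0,R+\epsilon+1)$. Take $\sigma$ and $\rho$ from Lemma 3.3, and take $p$ from Lemma 3.2 with $\eta=\rho^{n+1}$. Consider the events
$$E_k=\{\|x_k\|\le R,\ \epsilon_k=\epsilon,\ \nu_k=\nu\},\qquad A_k=\{\text{iteration $k$ is a reduction, or }\alpha_kt_k\ge\sigma\}.$$
If Step 4 is reached, then $\|\xi_k\|\le\rho r_k\le\rho\|g_k\|$ with probability $\rho^n$, conditionally on the past and the samples. The lemmas therefore give $\mathcal{P}[A_k\mid\mathcal{F}_k]\ge p\rho^n$ on $E_k$. By Lévy's lemma, with probability one,
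$$E_k\text{ occurs infinitely often}\quad\Longrightarrow\quad A_k\text{ occurs infinitely often.}\tag{3.1}$$

The rest of the proof is deterministic. Fix a run for which Lemma 3.1 holds and (3.1) holds for all of the countably many pairs $(R,j)$. Suppose that $f(x_k)\not\to-\infty$, and put $\Phi_k=f(x_k)+\sum_{i\ge k}\Delta_i$. Read $\alpha_kt_k$ as $0$ at a reduction. From (2.1) and $\|x_{k+1}-x_k\|\le2\alpha_kt_k\|g_k\|$, we get
$$\Phi_k-\Phi_{k+1}\ \ge\ \beta\alpha_kt_kq_k\ \ge\ \tfrac12\beta\underline{\varsigma}\,\|g_k\|\,\|x_{k+1}-x_k\|.\tag{3.2}$$
Hence $\Phi_k$ decreases to a limit $\Phi_\infty$, which is finite because $\Phi_k-f(x_k)\to0$.

*There are infinitely many reductions.* Otherwise, for all large $k$, the pair $(\epsilon_k,\nu_k)$ has a constant value $(\epsilon,\nu)$, with $\|g_k\|\ge\nu$ and $q_k\ge\nu^2$. By (3.2), $\sum_k\|x_{k+1}-x_k\|<\infty$, so the iterates are bounded. Thus, for a suitable $(R,j)$, the event $E_k$ occurs for all large $k$. By (3.1) and (3.2), $\Phi_k$ drops by at least $\beta\sigma\nu^2$ infinitely often, which is impossible. It follows that $\epsilon_k,\nu_k\to0$.

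*Every cluster point $\overline{x}$ is stationary.* Suppose instead that $2\delta:=\operatorname{dist}(0,\overline{\partial}f(\overline{x}))>0$. Gradients near $\overline{x}$ are bounded, and their limits at $\overline{x}$ belong to $\overline{\partial}f(\overline{x})$. So, for some $a>0$, all gradients on $\mathcal{B}(\overline{x},2a)\cap\mathcal{D}$ lie in the convex set $\overline{\partial}f(\overline{x})+\mathcal{B}(0,\delta)$, whose elements have norm at least $\delta$. Whenever $\|x_k-\overline{x}\|\le a$ and $\epsilon_k\le a$, we therefore have $\|u_k\|\ge\delta$, and hence
$$\min\{\|g_k\|,\sqrt{q_k}\}\ge\kappa:=\delta\min\{\overline{\varsigma}^{\,-1},\overline{\varsigma}^{\,-1/2}\}.$$
Choose $k_0$ such that $\epsilon_k\le a$ and $\nu_k\le\kappa$ for $k\ge k_0$, and put
$$W_k=\|x_k-\overline{x}\|+\frac{2(\Phi_k-\Phi_\infty)}{\beta\underline{\varsigma}\kappa}.$$
If $k\ge k_0$ and $W_k\le a$, then iteration $k$ is not a reduction, and (3.2) gives $W_{k+1}\le W_k$. Such a $k$ exists because $\liminf_kW_k=0$. By induction, no later iteration is a reduction, which contradicts the preceding paragraph. □

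To recover [10, Theorems 3.1 and 3.2], take for $\mathcal{D}$ the open set of full measure on which $f$ is continuously differentiable. By Lemma 3.1, it makes no difference whether the differentiability test is kept or removed.

**Observation on open dense sets.** In [10], the set $\mathcal{D}_0$ of continuous differentiability is only said to be open and dense. If it lacks full measure, the method of [10] can stop in Step 1 with positive probability. The theorem still holds for the runs that do not stop. To see this, let $\mathcal{D}$ be the set of all points of differentiability. Almost every such run is then a run of Algorithm 2.1.

One may also keep the correction step of [10]. It replaces $x_k+t_kd_k$ by a point of $\mathcal{D}_0$, at distance at most $t_k\|d_k\|$, that satisfies the same decrease inequality. This changes $\frac12$ to $\frac14$ in (3.2), changes $2$ to $4$ in $W_k$, and affects nothing else. On runs whose iterates and samples all lie in $\mathcal{D}_0$, the last paragraph of the proof uses only gradients at points of $\mathcal{D}_0$. It thus also gives stationarity when Definition 2.1 is read with $\mathcal{D}_0$ in place of $\mathcal{D}$.

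## 4. Conclusion.

The convergence theorem of [10] follows from two estimates for a single iteration: violators are few with a fixed positive probability, and few violators allow a long step. Neither estimate refers to a limit point, and both are uniform in the metric. The proof therefore needs no open set of good samples, no lemma on nearly least-norm vectors, no nonsmooth mean value theorem and no case distinction on an enlarged subdifferential. Under Assumption 2.1, it applies to every locally Lipschitz objective.

## REFERENCES

[1] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods*, Mathematical Programming, 137 (2013), pp. 91–129.

[2] D. Boskos, J. Cortés, and S. Martínez, *Gradient sampling algorithm for subsmooth functions*, arXiv:2503.16638, 2025.

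[3] J. V. Burke, F. E. Curtis, A. S. Lewis, M. L. Overton, and L. E. A. Simões, *Gradient sampling methods for nonsmooth optimization*, arXiv:1804.11003, 2018.

[4] J. V. Burke, A. S. Lewis, and M. L. Overton, *A robust gradient sampling algorithm for nonsmooth, nonconvex optimization*, SIAM Journal on Optimization, 15 (2005), pp. 751–779.

[5] G. C. Calafiore and M. C. Campi, *The scenario approach to robust control design*, IEEE Transactions on Automatic Control, 51 (2006), pp. 742–753.

[6] F. H. Clarke, *Optimization and Nonsmooth Analysis*, SIAM, 1990.

[7] F. E. Curtis and M. Li, *Gradient sampling methods with inexact subproblem solutions and gradient aggregation*, arXiv:2005.07822, 2020.

[8] F. E. Curtis and X. Que, *An adaptive gradient sampling algorithm for non-smooth optimization*, Optimization Methods and Software, 28 (2013), pp. 1302–1324.

[9] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye, *A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions*, arXiv:2112.06969, 2021.

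[10] E. S. Helou, S. A. Santos, and L. E. A. Simões, *A nonmonotone approach without differentiability test for gradient sampling methods*, preprint, Optimization Online, 2015.

[11] E. S. Helou, S. A. Santos, and L. E. A. Simões, *On the differentiability check in gradient sampling methods*, Optimization Methods and Software, 31 (2016), pp. 983–1007.

[12] K. C. Kiwiel, *Convergence of the gradient sampling algorithm for nonsmooth nonconvex optimization*, SIAM Journal on Optimization, 18 (2007), pp. 379–388.

[13] K. C. Kiwiel, *A nonderivative version of the gradient sampling algorithm for nonsmooth nonconvex optimization*, SIAM Journal on Optimization, 20 (2010), pp. 1983–1994.

[14] N. Littlestone and M. K. Warmuth, *Relating data compression and learnability*, technical report, University of California, Santa Cruz, 1986.

[15] K. Margellos, M. Prandini, and J. Lygeros, *On the connection between compression learning and scenario based single-stage and cascading optimization problems*, IEEE Transactions on Automatic Control, 60 (2015), pp. 2716–2721.

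[16] D. Williams, *Probability with Martingales*, Cambridge University Press, 1991.

[17] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie, *Complexity of finding stationary points of nonconvex nonsmooth functions*, in Proceedings of the 37th International Conference on Machine Learning, 2020.
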